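# Tight Round Bounds for Maximin Fair Influence Maximization from Greedy Seed Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximin fair influence maximization asks for $k$ seeds that maximize the utility of the worst-off among $m$ groups. Rui et al. compute one greedy seed list per group, in parallel, and merge the lists into a roughly $1/m$ approximation. We ask what is gained by repeating these two steps for $r$ rounds, with new lists requested for adaptively reweighted groups. Up to logarithmic factors, the best ratio is $\min\{r^2/m,\sqrt{r/m}\}$ for $r\le m$. This law is specific to greedy. It becomes $r/m$ for a solver known only to be $(1-1/e)$-approximate, and $\min\{1,r^3/m\}$ for an exact solver. One algorithm attains all three laws with $\tilde O(m)$ lists in total, and no scheme with polynomially many lists improves on them. In particular, greedy needs $\tilde\Omega(m)$ rounds for a constant ratio, although another polynomial-time solver reaches $1-1/e-\varepsilon$ in expected utility within $\tilde O(m^{1/3})$ rounds.

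## 1 Introduction

Influence maximization (IM) selects $k$ nodes from which a cascade spreads widely [Kempe et al., 2003]. Its maximin version protects the group with the smallest influenced fraction [Tsang et al., 2019; Fish et al., 2019]. Because ordinary IM has fast solvers, such as the greedy-based IMM [Tang et al., 2015], it is attractive to build fair solutions from their outputs.

Rui et al. [2025] do this in two steps. Inner-group Maximization (IGM) computes a greedy list for each group. Across-group Maximization (AGM) then selects seeds from those lists. Their AGM-US rule guarantees about $(1-1/e)/m$.

Better ratios are known, but they use a richer interface or many sequential calls. Udwani [2018] and Spaeh and Miyauchi [2025] approach $1-1/e$ when $k$ is well above $m$, by querying marginal gains of all nodes. Udwani also gives a method with $O(\log m)$ solver calls, but that solver must optimize utilities capped at a target. Becker et al. [2022] use ordinary weighted IM calls to obtain a lottery over seed sets with ratio near $1-1/e$. Their calls are sequential, and the standard width-independent bound for such methods is $\tilde O(m)$ calls [Grigoriadis et al., 2001].

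This leaves a question between the two extremes: **how good a solution can be assembled from $r$ rounds of greedy lists?** We answer it, and compare greedy with other solvers. The entries below are tight up to logarithmic factors, for $r\le m$.

| Solver | Best ratio in $r$ rounds | Rounds for a constant ratio |
|---|---|---|
| Worst-case $(1-1/e)$-approximate | $r/m$ | $m$ |
| **Greedy** | $\min\{r^2/m,\sqrt{r/m}\}$ | $m$ |
| Exact | $\min\{1,r^3/m\}$ | $m^{1/3}$ |

Our contributions are the following.

- We prove the greedy law (Theorems 1 and 4). The algorithm exploits the fact that a greedy list concentrated on a few groups bounds what the other groups can obtain. The lower bound makes each greedy pick steer later picks.
- We prove the law $\min\{1,r\min(r,1/\delta)^2/m\}$ for solvers with relative error $\delta$ (Theorems 2 and 3). The case $r=1$ shows that AGM-US is optimal among one-round schemes up to a logarithm.
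- Using the convex rounding of Dughmi [2011], we reduce the rounds needed for a $(1-1/e-\varepsilon)$-approximate lottery from $\tilde O(m)$ to $\tilde O(m^{1/3})$, still with $\tilde O(m)$ calls.

Our algorithm combines multiplicative weights with random smoothing [Duchi et al., 2012; Bubeck et al., 2019]. Its accounting follows the width-reduction idea of Christiano et al. [2011]. Revealing one random layer per round is a lower-bound method of Karp et al. [1988] and Nemirovski [1994]. To our knowledge, these tools have not previously been used to determine the power of a greedy oracle.

## 2 Preliminaries

### 2.1 Utilities and the Maximin Objective

The $n$ nodes of a network are partitioned into a set $\mathcal C$ of $m$ groups. Under the Independent Cascade model, $u_c(S)$ is the expected fraction of group $c$ reached from $S$. Each $u_c$ is monotone and submodular, with $u_c(\varnothing)=0$.

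Write $u(S)=(u_c(S))_{c}$ and $u_w=\sum_c w_cu_c$ for $w\ge0$. Let $\Phi(S)=\min_cu_c(S)$ and $\mathrm{OPT}=\max_{|S|\le k}\Phi(S)$. A *lottery* is a distribution over sets of at most $k$ nodes, and its *value* is $\min_c\mathbb E\,u_c(S)$.

### 2.2 Multi-round Schemes

**Definition 1.** A *call* sends a nonzero $w\ge0$ to a solver and receives at most $k$ nodes. The *pool* is the union of all answers so far. An *$(r,N)$-scheme* makes at most $N$ calls in $r$ rounds, and chooses the calls of each round simultaneously. After each round it may evaluate every $u_c$ on arbitrary subsets of the pool. It outputs a lottery over subsets of the pool.

IGM followed by AGM is a $(1,m)$-scheme whose calls are the unit vectors. A single seed set is a special lottery, so our lower bounds cover seed sets. Section 3.4 converts our lotteries into seed sets.

### 2.3 Solvers

The *greedy solver* adds a node of largest marginal gain in $u_w$, $k$ times, and breaks ties by a fixed order.

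**Definition 2.** Let $\beta\in[\frac12,1]$ and $\delta\in[0,\frac12]$. A solver is a *$(\beta,\delta)$-solver* if there is a compact set $K\subseteq\operatorname{conv}\{u(S):|S|\le k\}$ such that, with $h(w)=\max_{x\in K}\langle w,x\rangle$:

1. $h(w)\ge\beta\max_{|S|\le k}u_w(S)$;
2. the answer $S$ to $w$ satisfies $\mathbb E\,u(S)\in K$ and $\mathbb E\,u_w(S)\ge(1-\delta)h(w)$.

Expectations are conditional on earlier rounds. Calls in one round are answered separately, with independent randomness.

Every $(1-\delta)$-approximation algorithm is a $(1,\delta)$-solver, with $K$ the whole convex hull. In particular, greedy is a $(1,\frac12)$-solver.

## 3 Method

### 3.1 Perturbed Reweighting

Fix $0<\varepsilon\le1/20$. The first round is IGM. We call each unit vector $\lceil7\ln(20m)\rceil$ times, keep the best set $S^c$ for group $c$, and put $\mu_c=u_c(S^c)$.

One answer gives $c$ at least a quarter of its best possible utility in expectation. It therefore gives at least an eighth with probability at least $1/7$. So with probability at least $19/20$, we have $u_c(S)\le8\mu_c$ for all $c$ and all $|S|\le k$. We assume this event.

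Let $\tau^*=\beta(1-\delta)\mathrm{OPT}$ and $\mu=\min_c\mu_c$, so $\tau^*\le8\mu$. If $\tau^*\le\mu/m$, the uniform lottery on the sets $S^c$ has value at least $\tau^*$. Otherwise, one of $O(\varepsilon^{-1}\log2m)$ guesses $\tau=8\mu(1-\varepsilon)^i$ lies in $[(1-\varepsilon)\tau^*,\tau^*]$. We try all guesses in parallel, keep the best of these lotteries, and analyze the correct guess.

Let $\xi\in[-\varepsilon,\varepsilon]^m$ have independent coordinates with density $\varepsilon^{-1}\cos^2(\pi t/2\varepsilon)$. Products such as $we^\xi$ are coordinatewise.

**Algorithm 1: Perturbed Reweighting**

*Parameters:* a cap $B>0$ and positive integers $T,R,Q$.

1. Set $A=\{c:\mu_c<m\tau/\varepsilon\}$ and $y=0$.
2. While $A\ne\varnothing$, for at most $R$ rounds:
   - Set $w_c=e^{-\varepsilon y_c}$ on $A$, and $w_c=0$ elsewhere.
   - Draw independent $\xi^1,\dots,\xi^Q$. Call each $z^i=we^{\xi^i}$ and receive $S_i$.
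   - For $c\in A$, set $x_c=\frac1{Q\tau}\sum_iu_c(S_i)$ and add $\min\{x_c/B,1\}$ to $y_c$.
   - Remove from $A$ every group with $y_c\ge T$.
3. Give probability $\varepsilon/m$ to each $S^c$. Spread the rest uniformly over the answers from Step 2, or over the $S^c$ if there are none.

Every $w$ supported on the initial set $A$ satisfies

$$\tau\|w\|_1\le(1-\delta)h(w),\qquad h(w)\le(8m/\varepsilon)\,\tau\|w\|_1.\tag{1}$$

In a given round, let $H=\{c\in A:x_c>B\}$, and let $w^+$ be the updated weights. The analysis uses a threshold $s>0$ and the quantities

$$a=\frac{\varepsilon^2}{2\sqrt s},\qquad \Psi(w)=\mathbb E\ln\frac{h(we^\xi)}{\tau}.$$

The noise ensures that lowering a few weights slightly has little effect on the distribution of calls.

**Lemma 1.** If $|H|\le s$, then $\xi$ and $\xi-a\mathbf 1_H$ are within total variation distance $\varepsilon$.

*Proof.* Let $q$ be the square root of the density of $\xi$. It is Lipschitz. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/(2\varepsilon)$. Hence

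$$\|q-q(\cdot+a\mathbf 1_H)\|_2\le\frac{a\pi\sqrt{|H|}}{2\varepsilon}\le\varepsilon.$$

By Cauchy–Schwarz, the left side bounds the total variation distance. ∎

**Lemma 2.** Let $\eta,g>0$. Suppose that every round which leaves $A$ nonempty is of one of three kinds:

- *productive:* $\sum_{c\in A\setminus H}w_cx_c\ge\eta\|w\|_1$;
- *crowded:* $|H|>s$;
- *descending:* $\Psi(w)-\Psi(w^+)\ge g$.

Take $R=\lfloor R_0\rfloor+1$, where

$$R_0=\frac{B(T+\varepsilon^{-1}\ln m)}{(1-\varepsilon)\eta}+\frac{mT}{s}+\frac{\varepsilon T+2\ln(m/\varepsilon)}{g}.$$

Then the output has value at least $\tau\min\{1,(1-\varepsilon)BT/R\}$.

*Proof.* Weights never increase, so neither $\|w\|_1$ nor $\Psi$ increases. While $A\neq\varnothing$, we have $e^{-\varepsilon T}\le\|w\|_1\le m$.

For $t\in[0,1]$ we have $e^{-\varepsilon t}\le1-\varepsilon(1-\varepsilon)t$. A productive round therefore lowers $\ln\|w\|_1$ by at least $\varepsilon(1-\varepsilon)\eta/B$. This gives the first term of $R_0$.

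Each group belongs to $H$ at most $T$ times, which gives the second term.

By (1), $\Psi$ stays between $-\varepsilon-\varepsilon T$ and $\varepsilon+\ln(8m^2/\varepsilon)$. This interval has length at most $\varepsilon T+2\ln(m/\varepsilon)$, which gives the third term.

Thus $A$ becomes empty within $R$ rounds. For each initially active group, the values $x_c$ sum to at least $BT$. Every other group receives at least $\varepsilon\mu_c/m\ge\tau$ from $S^c$. ∎

**Sampling.** We always take $Q=\lceil2\varepsilon^{-2}\ln(40R(m+1)^s)\rceil$. Consider an average of $Q$ independent variables in $[0,2]$. By Hoeffding's inequality, it deviates from its mean by more than $\varepsilon$ in a given direction with probability at most $1/(40R(m+1)^s)$.

Each proof below uses one such estimate per round for every $J\subseteq\mathcal C$ with $|J|\le s$, and at most one more. All of them hold with probability at least $19/20$, and we assume that they do.

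**Blocks.** To use fewer rounds, cover $\mathcal C$ by $\lceil m/m'\rceil$ blocks of $m'\le m$ groups each. Run the scheme on all blocks simultaneously, with zero weights outside the block. Each block has optimum at least $\mathrm{OPT}$.

Keeping the best of $O(\log2m)$ parallel copies per block makes all blocks succeed with probability at least $9/10$. Mixing their lotteries uniformly loses a factor of at most $2m/m'$.

### 3.2 The Greedy Solver

**Theorem 1.** For $1\le r\le m$, there is an $(r,O(m\log^42m))$-scheme for the greedy solver whose output, with probability at least $9/10$, has value

$$\Omega\!\left(\frac{\min\{r^2/m,\ \sqrt{r/m}\}}{\log^32m}\right)\mathrm{OPT}.$$

*Proof.* Here $h(w)=\max_{|S|\le k}u_w(S)$, $\beta=1$ and $\delta=\frac12$. For $1\le s\le m^{2/3}$, set

$$\varepsilon=\tfrac1{20},\quad T=1,\quad B=m/s^{3/2},\quad\eta=a/20,\quad g=a/5.$$

Let $\varphi_J(z)\in\{0,1\}$ indicate that the greedy list $L$ for $z$ satisfies

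$$\sum_{c\notin J}z_cu_c(L)\le\frac a8\,u_z(L).$$

Consider a round that is not crowded and leaves $A$ nonempty.

*(1) At least half of the calls have $\varphi_H(z^i)=0$.* By (1), $u_{z^i}(S_i)\ge h(z^i)/2\ge\tau\|z^i\|_1$. Since $e^{-\varepsilon}w\le z^i\le e^\varepsilon w$,

$$\sum_{c\in A\setminus H}w_cx_c\ge\frac12e^{-2\varepsilon}\frac a8\|w\|_1\ge\eta\|w\|_1.$$

The round is productive.

*(2) More than half have $\varphi_H(z^i)=1$.* For a fresh $\xi$, put

$$z=we^\xi,\qquad z'=we^{\xi-a\mathbf 1_H},\qquad z^+=w^+e^\xi.$$

The sampling estimate and Lemma 1 give $\Pr[\varphi_H(z')=1]\ge\frac12-2\varepsilon=\frac25$. Fix such a $\xi$, and let $L$ be the greedy list for $z'$.

Because $T=1$, all groups of $H$ are removed. So $z^+$ vanishes on $H$, and $z^+\le z'$. Also, no remaining marginal gain after $L$ exceeds $u_{z'}(L)/k$. Submodularity now gives

$$h(z^+)\le u_{z^+}(L)+k\max_v\big[u_{z'}(L\cup\{v\})-u_{z'}(L)\big]\le\Big(1+\frac a8\Big)u_{z'}(L).$$

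Almost all the value of $L$ comes from $H$, where $z=e^az'$. Therefore

$$h(z)\ge u_z(L)\ge\Big(1+a\Big(1-\frac a8\Big)\Big)u_{z'}(L).$$

As $a\le1/800$, these bounds imply $\ln h(z)-\ln h(z^+)\ge a/2$. For every other $\xi$ the difference is nonnegative. Hence $\Psi$ drops by at least $a/5$, and the round is descending.

Since $B\sqrt s=m/s\ge\sqrt s$, Lemma 2 yields a scheme with

$$\text{at most }C\,\frac ms\ln2m\text{ rounds and value }\ \Omega\Big(\frac{\mathrm{OPT}}{\sqrt s\,\log2m}\Big),\tag{2}$$

for an absolute constant $C\ge2$. It makes $O(m\log^32m)$ calls over all guesses.

Let $p=\lfloor r/(C\ln2m)\rfloor$.

- If $p\ge m^{1/3}$, apply (2) with $s=m/p$.
- If $1\le p<m^{1/3}$, apply it to blocks of size $p^3$ with $s=p^2$. The ratio is $\Omega(p^2/(m\log2m))$.
- If $p=0$, the first round alone gives ratio $1/(8m)$, which suffices. ∎

The proof uses only monotonicity and submodularity. It therefore also applies to the estimated utilities when all calls run greedy on one stored collection of reverse reachable (RR) sets.

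### 3.3 Solvers with a Given Accuracy

**Theorem 2.** Fix $0<\varepsilon\le1/20$. With any $(\beta,\delta)$-solver, a lottery of value at least $(1-16\varepsilon)\beta(1-\delta)\mathrm{OPT}$ can be found with probability at least $9/10$ using

$$O_\varepsilon\big((m^{1/3}+m\delta^2)\log2m\big)\text{ rounds and }O_\varepsilon(m\log^32m)\text{ calls}.$$

For every $r$, there is also an $(r,O(m\log^42m))$-scheme with the same success probability and ratio

$$\Omega\big(\min\{1,r\min(r,1/\delta)^2/m\}/\log^32m\big).$$

*Proof.* Set $\eta=1-10\varepsilon$, $g=a\varepsilon/4$, and

$$T=\Big\lceil\frac{\ln(m/\varepsilon)}{\varepsilon^2}\Big\rceil,\quad s=\min\Big\{m^{2/3},\frac{\varepsilon^6}{256\delta^2}\Big\},\quad B=\frac1\varepsilon\Big(\frac ms+\frac{16\sqrt s}{\varepsilon^2}\Big).$$

Define the observed share of $J$ and its largest admissible share by

$$\psi(J)=\frac1Q\sum_i\frac{\sum_{c\in J}z_c^iu_c(S_i)}{h(z^i)},$$

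$$\varphi_J(z)=\max\Big\{\frac{\sum_{c\in J}z_c\bar x_c}{h(z)}:\ \bar x\in K,\ \langle z,\bar x\rangle\ge(1-\delta)h(z)\Big\}.$$

The terms averaged in $\psi$ lie in $[0,2]$, and $\varphi_J\in[0,1]$. The sampling estimates give $\psi(A)\ge1-\delta-\varepsilon$, and $\psi(J)\le\mathbb E\varphi_J(we^\xi)+\varepsilon$ whenever $|J|\le s$. Consider a round that is not crowded and leaves $A$ nonempty.

*(1) $\psi(H)\le3\varepsilon$.* By (1),

$$\sum_{c\in A\setminus H}w_cx_c\ge e^{-2\varepsilon}(1-\delta-4\varepsilon)\frac{h(w)}\tau\ge(1-10\varepsilon)\|w\|_1.$$

The round is productive.

*(2) $\psi(H)>3\varepsilon$.* Then $H\ne\varnothing$, so $s\ge1$ and $a\le\varepsilon$. With $z,z',z^+$ as before, we have $z^+\le z'$, and Lemma 1 gives $\mathbb E\varphi_H(z')\ge\varepsilon$. Evaluating $z$ at the point that attains $\varphi_H(z')$ shows that

$$h(z)\ge\big(1-\delta+a\varphi_H(z')\big)h(z').$$

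Taking logarithms and expectations, $\Psi$ drops by at least $a\varepsilon/2-2\delta$. The choice of $s$ ensures $\delta\le a\varepsilon/8$, so the round is descending.

The last two terms of $R_0$ sum to at most $\varepsilon BT$, and $\varepsilon BT\ge1$. Thus

$$R\le BT\Big(\frac{1+\varepsilon}{1-11\varepsilon}+2\varepsilon\Big)\le\frac{BT}{1-14\varepsilon}.$$

Lemma 2 gives the claimed value. The counts follow from $R=O_\varepsilon((m/s)\log2m)$ and $Q=O_\varepsilon(s\log2m)$.

For the second statement, let $p=\lfloor r/(C\ln2m)\rfloor$ with $C$ large. Use blocks of size $\lfloor\min\{m,p^3,p/\delta^2\}\rfloor$, or only the first round if $p=0$. ∎

A polynomial-time solver with small $\delta$ comes from the rounding of Dughmi [2011]. Draw $k$ nodes independently from a distribution $q$. Group $c$ then has expected utility

$$U_c(q)=\mathbb E\big[1-(1-q(\mathcal R_c))^k\big],$$

where $\mathcal R_c$ is the RR set of a uniform member of $c$. The solver chooses $q$ to maximize the concave function $\sum_cw_cU_c(q)$.

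Take $K=\operatorname{conv}\{U(q)\}$. The uniform distribution on an optimal set shows that $\beta=1-1/e$ is valid. Since $h(w)\ge\|w\|_1/(mn)$, sampling RR sets and solving the concave program achieve relative error $\delta$ in time polynomial in $n$ and $1/\delta$. Choosing $\delta=\min\{\varepsilon,m^{-1/3}\}$ and rescaling $\varepsilon$ gives the following.

**Corollary 1.** With this solver, $O_\varepsilon(m^{1/3}\log2m)$ rounds yield a lottery of value at least $(1-1/e-\varepsilon)\mathrm{OPT}$ with probability at least $9/10$.

### 3.4 From Lotteries to Seed Sets

We use two facts about a nonnegative monotone submodular function $f$.

- Replacing a random set by one with the same marginals and independent elements retains a $1-1/e$ fraction of $\mathbb Ef$ [Calinescu et al., 2007].
- If $X$ has independent elements and the marginal gains of $f$ are at most $b$, then $\Pr[f(X)\le(1-t)\mathbb Ef]\le e^{-t^2\mathbb Ef/(2b)}$ [Chekuri et al., 2010].

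The preprocessing below follows Udwani [2018] and Spaeh and Miyauchi [2025].

**Lemma 3.** Let $q=\lfloor k/2m\rfloor\ge1$. From a lottery of value $\mu>0$, one can find, without further calls, a set $S$ of at most $k$ pool nodes with

$$\Phi(S)\ge\alpha:=\frac\mu{52}\min\Big\{1,\frac q{\ln4m}\Big\}.$$

*Proof.* Let $G_c$ consist of the first $q$ greedy picks for $u_c$ within the pool. Form $X$ by taking each node independently with one eighth of its probability in the lottery. Then $|X|\le k/2$ with probability at least $3/4$, and $\mathbb Eu_c(X)\ge\mu/13$.

If $u_c(G_c)<\alpha$, all remaining marginal gains in the pool are at most $\alpha/q$. The tail bound with $t=3/4$ then gives $\Pr[u_c(G_c\cup X)<\alpha]\le1/(4m)$. So $S=X\cup\bigcup_cG_c$ works with probability at least $1/2$. Repeat until it does. ∎

Thus all our laws also hold for single seed sets when $k\ge2m$. The conversion loses only a constant when $k=\Omega(m\log m)$.

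## 4 Hard Instances

### 4.1 Hidden Layers

Fix $m\ge24$, $r$ and $N$. Label each group independently, using label $0$ with probability $\frac12$ and each label $j\in[r]$ with probability $\frac1{2r}$. Let $D_j$ be the set of groups labelled $j$.

In our networks, edges have probability one and run from *candidates* to *followers*. Isolated nodes pad all groups to one size, independent of the labels. Utility is then proportional to the covered *mass*. We scale mass so that all rational amounts below are whole numbers of nodes, and one node has mass at most $1$.

All candidates are extra members of one fixed group. This adds the same amount to the gain of every unchosen candidate, so we omit it when comparing gains. Candidate names and their tie-breaking order do not depend on the labels.

Each candidate has a *private* region of followers that no other candidate reaches. For an integer $M>1$, both constructions contain:

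- $k$ *specialists* for each group, with private mass $M$ in that group;
- $k$ *generalists*, with private mass $\frac12$ in every group;
- at least $k$ candidates of each *level* $j\in[r]$, with private mass $2r-j+1$ in each group of $D_j$.

The generalists show that $\mathrm{OPT}$ is at least $k/2$ in units of mass. In round $t$, the specialists and the candidates of level at most $t$ are called *visible*.

For a call $w$, write $w(J)=\sum_{c\in J}w_c$ and define

$$\ell_j=(2r-j+1)\,w(D_j),\qquad W_t=w\big(\mathcal C\setminus(D_1\cup\dots\cup D_{t-1})\big),$$

$$\theta=\big\lceil2\sqrt{r\ln(40rN)}\big\rceil,\qquad\Delta=\Delta(w)=\theta\|w\|_2+\theta^2\|w\|_\infty.$$

Call $w$ *$t$-typical* if $|(2r-t+1)w(D_j)-W_t|\le\Delta$ for all $t\le j\le r$.

**Lemma 4.** Suppose that, on $t$-typical calls in round $t$, the solver agrees with a rule that returns only visible candidates and depends only on $w,D_1,\dots,D_t$. Then every $(r,N)$-scheme has a labelling with $|D_0|\ge m/4$ on which, with probability at least $9/10$, all answers consist of visible candidates.

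*Proof.* Consider the run in which the rule answers every call. Its round-$t$ calls depend only on the scheme's coins and $D_1,\dots,D_{t-1}$. Given these, each remaining group independently has label $j\ge t$ with probability $p=1/(2r-t+1)$.

Let $\Lambda=\ln(40rN)$. By Bernstein's inequality, except with probability $2e^{-\Lambda}$,

$$|w(D_j)-pW_t|\le\sqrt{2p\Lambda}\,\|w\|_2+\tfrac23\Lambda\|w\|_\infty\le p\Delta.$$

By a union bound, all calls are typical with probability at least $19/20$. In that event the real run coincides with this one. Also, $\Pr[|D_0|<m/4]\le e^{-m/8}\le1/20$. Averaging over labellings completes the proof. ∎

**Lemma 5.** Let $M\ge\theta^2/\gamma^2$ with $0<\gamma\le0.15$. Let $w$ be $t$-typical with $\|w\|_1=1$, and put $\nu=\max\{M\|w\|_\infty,\ell_1,\dots,\ell_t\}$. Then $\nu>\frac12$ and $\Delta\le2\gamma\nu$. Moreover, for $j>t$,

$$\ell_j\le W_t+\Delta\qquad\text{and}\qquad\ell_j\le\Big(1-\frac1{2r}\Big)\nu+2\Delta.$$

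*Proof.* Since $\|w\|_2^2\le\|w\|_\infty\le\nu/M$, we have $\Delta\le\gamma\sqrt\nu+\gamma^2\nu$. Typicality gives $W_t\le\ell_t+\Delta\le\nu+\Delta$. Hence

$$1=W_t+\sum_{j<t}\frac{\ell_j}{2r-j+1}\le(1+\ln2)\nu+\gamma\sqrt\nu+\gamma^2\nu.$$

This fails for $\nu\le\frac12$. So $\nu>\frac12$, and $\Delta\le2\gamma\nu$ follows. For $j>t$, typicality gives $\ell_j\le(1-\frac1{2r})(W_t+\Delta)$, which implies both remaining bounds. ∎

Before each of the $k$ picks, some unchosen visible candidate has private gain $\nu$. On a typical call, greedy therefore never picks a generalist or a non-candidate.

### 4.2 Solvers with a Given Accuracy

**Theorem 3.** Let $m\ge24$, $k\ge1$ and $\delta\in[0,\frac12]$. For every $(r,N)$-scheme, there are an instance and a $(1,\delta)$-solver for which, with probability at least $9/10$, the output has value

$$O\big(r\min(r,1/\delta)^2\log(2rN)/m\big)\,\mathrm{OPT}.$$

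*Proof.* Use $k$ candidates per level and private regions only. Put $\gamma=(\delta+1/r)/10$ and $M=\lceil\theta^2/\gamma^2\rceil$. Utilities are additive over candidates, so $k$ copies of a best type are optimal.

In round $t$, the solver returns $k$ copies of a best visible type if this is $(1-\delta)$-approximate. Otherwise it returns an optimal set. For a typical call and $j>t$, Lemma 5 gives

$$\ell_j\le\Big(1-\frac1{2r}+4\gamma\Big)\nu<(1+\delta)\nu.$$

So the first alternative applies, and Lemma 4 excludes generalists from the pool.

Any $k$ other candidates put total mass at most $2kM$ into $D_0$. Under any lottery, some group of $D_0$ therefore has expected mass at most $8kM/m$. The ratio is at most $16M/m$. ∎

This network is a union of stars, so it has the edge probabilities $1/d^-(v)$ used by Rui et al. For $\delta=0$ the comparisons are strict, and the proof also applies to greedy. Hence one round of polynomially many greedy lists cannot beat $O(\log m/m)$.

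### 4.3 The Greedy Solver

For an exact solver, the preceding construction needs a large $M$, so that the fluctuation $\Delta$ cannot overturn the small advantage of level $t$. Against greedy we can tolerate much larger fluctuations. We arrange the picks in a tree, where each pick reduces the gains of all other levels at its children.

**Theorem 4.** Let $k\ge m\ge24$. For every $(r,N)$-scheme using the greedy solver, there is an instance on which, with probability at least $9/10$, the output has value

$$O\Big(\min\{r^2/m,\ \sqrt{r/m}\}\cdot\log(2rN)\log^2k\Big)\,\mathrm{OPT}.$$

*Proof.* Set

$$G=\lfloor\log_2k\rfloor,\quad b=2G+125,\quad\lambda=70\theta,\quad\Gamma=\lambda(2b+2),$$

$$F=\min\{\lceil\sqrt m\rceil,8r\Gamma\},\qquad M=\Gamma F.$$

If $\Gamma>\sqrt m$, the claimed ratio is at least one for a suitable implied constant, and any instance with $\mathrm{OPT}=1$ suffices. So assume $\Gamma\le\sqrt m$. Then $M\ge\Gamma^2$, and Lemma 5 applies with $\gamma=0.15$.

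**Directions and slots.** Fix a finite rational $(1/b)$-net, in Euclidean distance, inside

$$\{d\in\mathbb R^m_{\ge0}:\|d\|_2\le1,\ \|d\|_1\le F\}.$$

Its points are called *directions*. There are *slots* $0,1,\dots,k$, and the parent of slot $i\ge1$ is $\lfloor i/2\rfloor$. For $i\ge1$, put $b_i=b+2(G-\lfloor\log_2i\rfloor)\in[b,2b]$.

Each slot $i\ge1$ has two shared regions in every group:

- a copy of $[0,1]$, with uniform mass totalling $\lambda b_i$;
- a copy of $[0,1]\times\{0,1\}^r$, with uniform mass totalling $\lambda$.

Let $Y_i(d)$ consist of the part $[0,d_c]$ of the first region in every group $c$. For $\sigma\in\{0,1\}$, let $X_i^\sigma(j,d)$ consist of the part $[0,d_c]\times\{\text{bit }j=\sigma\}$ of the second. Only finitely many rational endpoints occur, so finite sets of followers realize these regions.

**Slot candidates.** For every $i\ge1$, level $j$ and direction $d$, there is a candidate $(i,j,d)$. Besides its level-$j$ private region, it covers

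$$Y_i(d),\qquad X_i^1(j,d),\qquad X_{i'}^0(j,d)\ \text{ for each child }i'\text{ of }i.$$

Its shared mass in group $c$ is at most $\lambda(b_i+\frac32)d_c\le\Gamma d_c$.

**Keys.** Since $\Delta(\cdot)$ is a norm, there is a finite rational set $E$ with

$$\Delta(w)\le\max_{e\in E}\langle w,e\rangle\le2\Delta(w)\quad\text{for all }w.$$

Define the vector $f_{j,e}$ by $\langle w,f_{j,e}\rangle=\ell_j-W_j+2\langle w,e\rangle$. It depends on the labels only through $D_1,\dots,D_j$. Let $\kappa_j=\kappa(m+6)^{-j}$, where the rational $\kappa>0$ is small enough that $\kappa\|f_{j,e}\|_\infty\le1$ for all $j,e$ and all labellings.

For every $j,d,e$, add a candidate of level $j$, called a *key*. It covers:

- a region $Z$ common to all keys, with mass $4M$ in every group;
- the region $X_1^0(j,d)$;
- a private region with mass $(1+\kappa_j(f_{j,e})_c)/(20m)$ in group $c$.

We claim that greedy picks only visible candidates on every $t$-typical call. Normalize $\|w\|_1=1$.

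**The first pick.** Every non-key has mass below $4M$ in each group, so greedy starts with a key. Its direction maximizes $\langle w,d\rangle$. Its level maximizes $\kappa_j\sigma_j$, where

$$\sigma_j=\ell_j-W_j+2\max_{e\in E}\langle w,e\rangle.$$

Typicality gives $\sigma_t\ge\Delta>0$. For $j>t$, it gives $\sigma_j\le1+5\Delta\le(m+5)\Delta$, because $\Delta\ge1/m$. The chosen level $j$ is therefore at most $t$ and has $\sigma_j>0$. Since $W_j\ge W_t$, it satisfies

$$j\le t\qquad\text{and}\qquad\ell_j>W_t-4\Delta.\tag{3}$$

Note that $\Gamma\|w\|_2\le\Gamma\sqrt{\nu/M}\le\sqrt\nu$. A second key thus has gain at most $\sqrt\nu/2+1/10<\nu$, and is never picked.

It remains to exclude slot candidates of level $j>t$. Their gain is at most $\ell_j+\Gamma\|w\|_2$.

**Case 1: $\nu\ge5$.** By Lemma 5, this gain is at most $1+0.3\nu+\sqrt\nu<\nu$.

In the other cases $\nu<5$, so $\theta^2\|w\|_\infty\le5\theta^2/M\le\theta/F$.

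**Case 2: $\nu<5$ and $\|w\|_2<1/F$.** Since $\|w\|_2\ge1/\sqrt m$, we must have $F=8r\Gamma$. Then

$$2\Delta+\Gamma\|w\|_2\le\frac{4\theta+\Gamma}{F}\le\frac1{4r}<\frac{\nu}{2r}.$$

By Lemma 5, the gain is again below $\nu$.

**Case 3: $\nu<5$ and $\|w\|_2\ge1/F$.** Now $\Delta\le2\theta\|w\|_2$. The vector $\hat w=w/\|w\|_2$ has $\|\hat w\|_1\le F$, so some direction $d^*$ satisfies $\langle\hat w,d^*\rangle\ge1-1/b$.

Call $d$ *aligned* if $\|d-\hat w\|_2\le1/5$. This holds whenever $\langle\hat w,d\rangle\ge49/50$. Regard the key as occupying slot $0$. We maintain the following invariant:

> The occupied slots are closed under taking parents. Each holds one pick, whose direction is aligned and whose level satisfies (3).

It holds after the first pick, and specialists do not affect it. Suppose greedy next picks $(i,j,d)$.

Measure gains on shared regions in units of $\lambda\|w\|_2$. The shared gain of $(i,j,d)$ is at most $(b_i+\frac32)\langle\hat w,d\rangle$. If slot $i$ is empty, it is at least $b_i\langle\hat w,d\rangle$. All unchosen slot candidates of level $j$ have the same private gain.

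*(a) Slot $i$ is empty.* Otherwise it holds a pick with an aligned direction $d'$. Using $x(y-x)\le y^2/4$ coordinatewise,

$$\langle\hat w,(d-d')_+\rangle\le\langle\hat w,(d-\hat w)_+\rangle+\tfrac15\le\tfrac14+\tfrac15.$$

The shared gain is then at most $0.9b+\frac32<b-1$. But some slot $i'\ge1$ is still empty, and $(i',j,d^*)$ has shared gain at least $b-1$. This contradicts the greedy choice.

*(b) The direction is aligned.* Comparison with $(i,j,d^*)$ gives $(b_i+\frac32)\langle\hat w,d\rangle\ge b_i(1-1/b)$. Hence $\langle\hat w,d\rangle\ge1-\frac5{2b}\ge\frac{49}{50}$.

*(c) The parent is occupied.* Otherwise the candidate with the same $j$ and $d$ in the parent slot has shared gain at least $(b_i+2)\langle\hat w,d\rangle$, which is larger.

*(d) The level satisfies (3).* Let the parent's pick have level $j'$ and direction $d'$. If $j=j'$, we are done. Otherwise, compare $(i,j,d)$ with $(i,j',d)$.

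The children of $i$ are empty, so the two shared gains differ only through the parent's region $X_i^0(j',d')$. This region misses $X_i^1(j',d)$. It meets $X_i^1(j,d)$ in mass $\lambda\min(d_c,d'_c)/4$ in group $c$. Alignment gives $\langle\hat w,\min(d,d')\rangle\ge3/5$. The greedy choice therefore implies

$$\ell_j\ge\ell_{j'}+\tfrac3{20}\lambda\|w\|_2>\ell_{j'}+5\Delta>W_t+\Delta.$$

By Lemma 5, this forces $j\le t$, and (3) holds. The invariant, and with it the claim, is proved.

**The value of the pool.** On typical calls, greedy agrees with greedy restricted to visible candidates. That rule depends only on $w,D_1,\dots,D_t$, so Lemma 4 applies.

Outside $Z$, each non-generalist puts total mass at most $2M$ into $D_0$. For slot candidates and keys this uses $\Gamma\|d\|_1\le M$. Under any lottery on the pool, some group of $D_0$ thus has expected mass at most

$$\frac{2kM}{m/4}+4M\le\frac{12kM}{m}.$$

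The ratio is at most $24M/m$. Finally, $M\le\min\{2\Gamma\sqrt m,8r\Gamma^2\}$ and $\Gamma=O(\sqrt{r\log(2rN)}\,\log k)$, which gives the stated bound. ∎

### 4.4 Discussion on the Bounds

The upper and lower bounds match up to factors polylogarithmic in $m$, $k$ and $N$. They concern the interface of Definition 1. They do not restrict algorithms that inspect the whole graph or pass capped objectives to the solver.

The instance in Theorem 4 has size at least exponential in $m$ and relies on exact marginal gains. We have not proved the same lower bound for networks of polynomial size, or for greedy with freshly sampled estimates. Theorem 3 uses polynomial-size networks and applies to every scheme that relies only on its solver's approximation guarantee.

## 5 Conclusion

Repeating the two steps of Rui et al. for $r$ rounds improves the optimal guarantee from about $1/m$ to $\tilde\Theta(\min\{r^2/m,\sqrt{r/m}\})$. The gain is quadratic up to $r=m^{1/3}$ and follows a square root afterwards.

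The approximation ratio of an IM solver therefore does not determine its usefulness for fairness. Greedy and convex rounding both achieve essentially $1-1/e$, yet a constant maximin ratio needs $\tilde\Theta(m)$ rounds with the first and only $\tilde O(m^{1/3})$ with the second. It remains open whether greedy can close this gap when it may start from previously selected seeds.
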